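\documentclass[leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}

\begin{document}
\title{\textbf{\Large Estimating one-sided heavy-tailed distributions without a clock}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index $\beta$ of a stable subordinator can be estimated by counting the constant periods of the associated subdiffusion in $[0,T]$, without knowing when they begin and end. If two or more paths are observed, then the order in which they leave their constant periods also survives the loss of timing. This paper determines how much that order reveals. The optimal rate for estimating $\beta$ is $1/\log T$ when $\beta\le 1/2$, and counting attains it. When $\beta>1/2$, the optimal rate is $T^{1/2-\beta}$, and an estimator based on run lengths attains it. For a general law of the constant periods, with a density, a moment of some positive order and characteristic function $\varphi$, one infinite order determines the law up to scale if and only if $\int_0^1|1-\varphi(\xi)|^{-2}\dd\xi=\infty$.
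\end{abstract}

\section{Introduction}\label{section_1}

The price of a rarely traded stock, like a particle in a crowded medium, stays put for long stretches of time. Such behavior is commonly modeled by running a process on the inverse of a $\beta$-stable subordinator. Once the inverse is discretized, its constant periods have independent lengths with a one-sided stable law, and the statistical task is to find $\beta\in(0,1)$.

Most estimators, such as Hill's \cite{Hill}, are computed from the lengths. Kerger and Kobayashi \cite{KK} use only the number of constant periods that each of $n$ independent paths completes by time $T$; the estimator of Cahoy \cite{Cahoy} is closely related. As noted in \cite{KK}, this number is insensitive to the timing of the periods. That matters when the clock cannot be trusted. For instance, trading is brisker at some hours than at others, so that all the observed paths share an unknown distortion of time. A distortion ruins the lengths, but it leaves more than the counts intact. With two paths one can still tell which of them moved first, which moved next, and so on, and thus write down a word such as $1121222112\ldots$. We call this word the \textit{order} and ask: \textit{what does the order reveal that the counts do not?}

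The answer changes at $\beta=1/2$. For every fixed $n\ge2$, the best possible rate for estimating $\beta$ from the order up to time $T$ is
\begin{align}\label{rate}
r_T(\beta)=\begin{cases}1/\log T&\textrm{if } \beta\le 1/2;\\ T^{1/2-\beta}&\textrm{if } \beta>1/2;\end{cases}
\end{align}
see Theorems \ref{theorem_upper} and \ref{theorem_lower} and Remark \ref{remark_comparison}. Thus the estimator of \cite{KK} is rate optimal in the first range, including the critical point. In the second range its logarithmic error can be replaced by a polynomial one, still without a clock. Keeping the distorted times does not help (Proposition \ref{proposition_clock}). We then drop the stable assumption. Theorem \ref{theorem_general} gives a necessary and sufficient condition for one realization of the order to determine the entire distribution of the lengths up to scale. For power law tails the condition is $\beta\ge1/2$.

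Renewal processes with a distorted clock are known as trend-renewal processes \cite{LEH}, and the registration of warped point processes is studied in \cite{PZ}. The order of two paths is the sign sequence of an oscillating random walk. The recurrence of this walk, including the role of the exponent $1/2$, and its invariant measures are known \cite{Kemperman,RF,PW,Vysotsky}, and we use those ideas below. Square summability of a renewal sequence also appears in the random coin tossing problem \cite{HK,LPP}, where time is observed but renewals are hidden. A different way in which partial data determine a random walk is given in \cite{Kwasnicki}. To our knowledge, neither the rates \eqref{rate} nor the recovery of a distribution from the order has been considered before.

\section{Stable Subordinators and the Order of Constant Periods}\label{section_2}

Let $(D_t)$ be a subordinator with $\EE[e^{-sD_t}]=e^{-ts^\beta}$, let $E_t=\inf\{u:D_u>t\}$, and fix $\delta>0$. The constant periods of $\delta\lfloor E_t/\delta\rfloor$ end at the times $S_k=D_{k\delta}$, $k\ge1$, which we call \textit{events}. Write $F$ for the law of $S_1$, $\bar F$ for its tail, $f_k$ for the density of $S_k$, and $f=f_1$. The variables $X,X'$ are independent with law $F$.

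Take $n\ge2$ independent paths. The \textit{order} $\OO\in\{1,\ldots,n\}^{\mathbb N}$ lists the labels of all their events chronologically, and $\OO_T$ is the part produced by time $T$. The law of $\OO_T$ is denoted by $Q_{\beta,T}$. Until Section \ref{section_5}, positive constants $C,c$ may depend on $n$, $\delta$ and a compact set in which $\beta$ varies.

Let $m_\beta$ be the density of $E_1$. Since $E_x$ has the law of $x^\beta E_1$,
\begin{align}\label{densities}
\bar F(x)=\int_0^{v_1}m_\beta(v)\dd v,\qquad xf_k(x)=\beta v_km_\beta(v_k),\qquad\textrm{where } v_k=k\delta x^{-\beta}.
\end{align}

\begin{lemma}\label{lemma_density}
The function $m_\beta(v)$ is smooth and positive on $(0,1)\times[0,\infty)$, and
\[
m_\beta(v)\le Ce^{-2v},\qquad |\partial_\beta\log m_\beta(v)|+|\partial_v\log m_\beta(v)|\le C(1+v)^C.
\]
\end{lemma}

\begin{proof}
We use the classical series for $m_\beta$ and the representation in \cite{Kanter}:
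\[
m_\beta(v)=\sum_{j\ge0}\frac{(-v)^j}{j!\,\Gamma(1-\beta-j\beta)}=\frac{1}{\pi(1-\beta)v}\int_0^\pi ye^{-y}\dd\theta .
\]
Here $y=(vb)^{1/(1-\beta)}$ and $b=\sin^\beta(\beta\theta)\sin^{1-\beta}((1-\beta)\theta)/\sin\theta$. These formulas give smoothness and positivity, so we may assume $v\ge1$. Since $b\ge c$, the first bound follows. Since $\partial_\beta\log b$ is bounded, the derivatives of $ye^{-y}$ in $\beta$ and $v$ are $O(y^3e^{-y})$. On $(0,\pi/2]$ we have $y\le Y:=Cv^{1/(1-\beta)}$, so $\int ye^{-y}\dd\theta\ge ce^{-Y}$. Splitting at $y=2Y$ yields $\int y^3e^{-y}\dd\theta\le CY^2\int ye^{-y}\dd\theta$, which gives the second bound.
\end{proof}

It follows from \eqref{densities} that, for every $p\ge0$,
\begin{align}\label{bounds}
\bar F(x)\le Cx^{-\beta},\qquad xf(x)\le C\bar F(x),\qquad \sum_{k\ge1}(1+v_k)^pf_k(x)\le C_px^{\beta-1}.
\end{align}
Moreover, $X$ has all negative moments, $f(x)\le C(1+x)^{-1-\beta}$, and $f(x)\ge cx^{-1-\beta}$ for $x\ge1$. The overshoot $D_{E_t}-t$ has the law of $tR$, where $R$ has density $\pi^{-1}\sin(\pi\beta)r^{-\beta}(1+r)^{-1}$ on $(0,\infty)$ (see Chapter III of \cite{Bertoin}). Hence
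\begin{align}\label{hitting}
\PP(\textrm{a given path has an event in }(t,t+y])\le\PP(tR\le y)\le C(y/t)^{1-\beta}.
\end{align}

Give path 1 a fictitious event at time $0$. A \textit{run} is a maximal block of consecutive events from one path, its \textit{owner}. Run $j\ge0$ begins at time $t_j$ and contains $L_j$ events. Its \textit{duration} is $\ell_j=t_{j+1}-t_j$. The order reveals the $L_j$ but not the $\ell_j$.

\begin{lemma}\label{lemma_runs}
Let $T\ge3$. If $\beta\le 1/2+1/\log T$, then $\EE[\#\{j:t_j\le2T\}]\le C\log^2T$. For $\beta$ in a compact subset of $(1/2,1)$,
\[
\EE\Bigl[\sum_{j:\,t_j\le2T}(1+\log_+\ell_j)^2\Bigr]\le CT^{2\beta-1}.
\]
\end{lemma}

\begin{proof}
For $j\ge1$, the last event of run $j-1$ opens a constant period that is at least $\ell_j$ long and contains an event of another path. Different $j$ give different periods. So for nondecreasing $g\ge0$, by \eqref{bounds} and \eqref{hitting},
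\[
\EE\Bigl[\sum_{t_j\le2T}g(\ell_j)\Bigr]\le2\EE[g(X)]+C\int_0^{2T}t^{\beta-1}\,\EE\bigl[g(X)\min\{1,(X/t)^{1-\beta}\}\bigr]\dd t .
\]
For $g=1$ and $t\ge1$, the integrand is at most $Ct^{2\beta-2}(1+\int_1^tx^{-2\beta}\dd x)$. This is $O(t^{-1}\log T)$ under the first assumption. For $g=(1+\log_+)^2$ and $\beta>1/2$, the integrand is at most $t^{2\beta-2}\EE[g(X)X^{1-\beta}]\le Ct^{2\beta-2}$.
\end{proof}

\section{Derivation of an Estimator from the Run Lengths}\label{section_3}

In this section $\beta>1/2$, and all paths except the first two are discarded. Then $\ell_0$ has law $F$. Given $\ell_j=x$, the variable $L_j$ is the number of steps that a fresh copy of $(S_k)$ needs to exceed $x$, and $\ell_{j+1}$ is its overshoot. By Theorem 4.7 and Corollary 4.8 of \cite{PW}, the Markov chain $(\ell_j)$ has the invariant density
\[
\varpi(x)=\PP(x<X\le x+X')=\int_0^\infty f(x+y)\bar F(y)\dd y,
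\]
which is integrable since $\int_0^\infty\bar F^2<\infty$. Let $\mu_l(\beta)$ be the mean of $\min\{L_j,l\}$ in the stationary regime. These truncated moments are explicit and do not involve $\delta$.

\begin{proposition}\label{proposition_moments}
For $l\ge1$ and $1/2<\beta<1$,
\begin{align}\label{mu}
\mu_l(\beta)=\frac{\operatorname{Im}\,(l+e^{i\pi\beta})^{1/\beta}}{(2\cos(\pi\beta/2))^{1/\beta}}.
\end{align}
Set $\mu_l(1/2)=l$, $\mu_l(1)=1$ and $\|x\|=\sum_l2^{-l}|x_l|$. For every compact $B\subset(1/2,1)$,
\begin{align}\label{separation}
\|\mu(\beta')-\mu(\beta)\|\ge c|\beta'-\beta|\qquad\textrm{for }\beta\in B,\ \beta'\in[1/2,1].
\end{align}
\end{proposition}

\begin{proof}
We have $\int_s^\infty\varpi=\EE\int_s^{s+X}\bar F$, and $L_j>k$ exactly when the fresh walk satisfies $S_k\le\ell_j$. Summing over $0\le k<l$ shows that $\mu_l=a_l/a_1$, where $a_l=\int_0^\infty\PP(S_l>x)\bar F(x)\dd x$. Put $z=e^{i\pi\beta/2}$ and $\alpha=1/\beta\in(1,2)$. By Plancherel's theorem,
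\begin{align*}
a_l&=\frac1\pi\operatorname{Re}\int_0^\infty(1-e^{-l\delta z\xi^\beta})(1-e^{-\delta\bar z\xi^\beta})\frac{\mathrm d\xi}{\xi^2}\\
&=\frac{\alpha\Gamma(-\alpha)\delta^\alpha}{\pi}\operatorname{Re}\bigl[(lz+\bar z)^\alpha-(lz)^\alpha-\bar z^\alpha\bigr].
\end{align*}
Since $z^\alpha=i$, this gives \eqref{mu}.

By \eqref{mu} and $\mu_l\le l$, the map $\mu$ is continuous on $[1/2,1]$. Also $\mu_l(\beta)=l^{1/\beta-1}\phi(\beta,1/l)$, with $\phi$ smooth and positive on $(1/2,1)\times[0,1]$. Thus $\log\mu_l/\log l\to1/\beta-1$, so $\mu$ is injective. On a compact interval containing $B$ in its interior, $\partial_\beta\log\mu_l\le-1$ once $l$ is large. This proves \eqref{separation} for $\beta'$ in that interval. For the other $\beta'$ it follows from injectivity and compactness.
\end{proof}

Let $m$ be the largest power of $2$ such that $t_m\le T$, and let
\[
\bar\mu_l=\frac1m\sum_{j<m}\min\{L_j,l\}.
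\]
The \textit{run-length estimator} $\tilde\beta$ is the smallest minimizer of $\|\bar\mu-\mu(\cdot)\|$ on $[1/2,1]$. If $t_1>T$, set $\tilde\beta=1/2$. It is a function of $\OO_T$ alone.

\begin{theorem}\label{theorem_upper}
For every compact $B\subset(1/2,1)$,
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\,\sup_{\beta\in B}\,\PP_\beta\bigl(|\tilde\beta-\beta|>MT^{1/2-\beta}\bigr)=0 .
\]
\end{theorem}

\begin{proof}
Let $P$ be the kernel of $(\ell_j)$, and let $V(x)=x^\kappa$ with $0<\kappa<2\min B-1$. The overshoot of $(S_k)$ over $x$ is at most $(D_{E_x}-x)+(D_{E_x+\delta}-D_{E_x})$. Hence
\[
PV\le\EE[R^\kappa]\,V+\EE[X^\kappa],\qquad \EE[R^\kappa]=\frac{\sin\pi\beta}{\sin\pi(\beta-\kappa)}\le1-c .
\]
For $x$ in any bounded set, $P(x,\mathrm dy)\ge f(x+y)\dd y\ge c\mathbf 1_{[1,2]}(y)\dd y$. Under these two conditions, Harris' theorem \cite{HM} states that $|P^jg|\le Ce^{-cj}(1+V)\sup|g|$ for every bounded $g$ with stationary mean zero. Its constants depend only on those in the two conditions.

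Since $\sup_j\EE[V(\ell_j)]\le C$, the variables $Y_j=\min\{L_j,l\}-\mu_l$ satisfy $|\EE[Y_iY_j]|\le Cl^2e^{-c|i-j|}$. So $\EE\|\bar\mu-\mu(\beta)\|\le Cm^{-1/2}$ when $m$ is deterministic. Summing over the powers of $2$ from a given power $m_0$ on, and using \eqref{separation}, we get
\[
\EE\bigl[|\tilde\beta-\beta|;\ t_{m_0}\le T\bigr]\le Cm_0^{-1/2}.
\]

The bounds on $f$ and $\bar F$ in Section \ref{section_2} give $cf(x)\le\varpi(x)\le Cx^{-2\beta}$. By invariance, every $\ell_j$ therefore has density at most $Cx^{-2\beta}$, and
\[
\PP(t_{m_0}>T)\le\sum_{j<m_0}\EE[\min\{1,\ell_j/T\}]\le Cm_0T^{1-2\beta}.
\]
Choose $m_0$ within a factor $2$ of $T^{2\beta-1}/M$. For large $T$, the probability in the theorem is then at most $C(M^{-1/2}+M^{-1})$.
\end{proof}

\section{Optimality and Comparison to Existing Methods}\label{section_4}

We return to an arbitrary fixed $n\ge2$ and show that no use of the order improves on \eqref{rate}.

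\begin{theorem}\label{theorem_lower}
Let $\beta_0\in(0,1)$ and $r_T=r_T(\beta_0)$. Then
\begin{align}\label{tv}
\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\sup_{|\beta-\beta_0|\le\varepsilon r_T}\TV(Q_{\beta,T},Q_{\beta_0,T})=0 .
\end{align}
Consequently, there is $\varepsilon>0$ such that, for all large $T$, every estimator $\beta^*$ based on $\OO_T$ satisfies
\begin{align}\label{minimax}
\max_{\beta\in\{\beta_0,\,\beta_0+\varepsilon r_T\}}\PP_\beta\bigl(|\beta^*-\beta|\ge\varepsilon r_T/2\bigr)\ge1/3 .
\end{align}
\end{theorem}

The idea is to give the observer more than the order, in such a way that each run carries a bounded amount of Fisher information on average. For $\beta_0\le1/2$ the true durations would reveal too much. They are therefore reported on a scale that depends on $\beta$.

\begin{proof}
Throughout, $\varepsilon$ is small, $T$ is large and $|\beta-\beta_0|\le\varepsilon r_T$.

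\textit{Step 1: a richer observation.} At the start of a run with owner $i$, let $x_a$ be the \textit{age} of path $a\ne i$, that is, the time since its last event. All ages are initially $0$. The run is generated in two stages. First, its duration $\ell$ and the next owner $b$ have conditional density
\begin{align}\label{stage1}
\frac{f(y)}{\bar F(y)}\prod_{a\ne i}\frac{\bar F(x_a+\ell)}{\bar F(x_a)},\qquad y=x_b+\ell .
\end{align}
Second, path $i$ has $k$ further events in the run, the last one at time $\theta\ell$ after its start. Given $\ell$, we have $k=\theta=0$ with probability $\bar F(\ell)$. Otherwise $(k,\theta)$ has density
\begin{align}\label{stage2}
\ell f_k(\theta\ell)\bar F((1-\theta)\ell),\qquad k\ge1,\ 0<\theta<1 .
\end{align}
The new ages are $(1-\theta)\ell$ for path $i$ and $x_a+\ell$ for $a\ne i,b$.

Put $w=(1+\ell)^{\beta/\beta_0}-1$ if $\beta_0\le1/2$, and $w=\ell$ if $\beta_0>1/2$. Let $J$ be the first index with $w_0+\cdots+w_J>T$. The \textit{record} consists of $(w_j,b_j,k_j,\theta_j)$ for $j<J$, together with $(w_J,b_J)$. As a function of the record, the stopping rule does not depend on $\beta$. Since $r_T\log T$ is bounded,
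\begin{align}\label{distortion}
\ell=(1+O(\varepsilon))\,w\qquad\textrm{whenever } w\le2T .
\end{align}
In particular, $t_J\le2T$.

\textit{Step 2: the score of one run.} Hold the record fixed, so that all durations and ages become functions of $\beta$. A dot or $\mathrm d/\mathrm d\beta$ denotes the resulting total derivative. For any such length $x$, let
\[
\lambda(x)=\log_+x+\beta\dot x/x,\qquad \lambda(0)=0,
\]
and put $\omega=1+|\lambda(\ell)|$. If $\beta_0>1/2$, then $\omega=1+\log_+\ell$. If $\beta_0\le1/2$, then $\beta\dot\ell=-(1+\ell)\log(1+\ell)$, so $\omega\le C$. In both cases Lemma \ref{lemma_runs} gives
\begin{align}\label{omega}
\EE\Bigl[\sum_{j\le J}\omega_j^2\Bigr]\le Cr_T^{-2}.
\end{align}
In \eqref{densities} we have $\dot v_k/v_k=\log_+(1/x)-\lambda(x)$. Lemma \ref{lemma_density} therefore yields
\begin{align}\label{derivatives}
\begin{split}
\frac{\mathrm d}{\mathrm d\beta}\log\bar F(x)&=-\gamma(x)\lambda(x)+O(1),\\
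\frac{\mathrm d}{\mathrm d\beta}\log(xf_k(x))&=O\bigl((1+|\lambda(x)|)(1+v_k)^C\bigr).
\end{split}
\end{align}
Here $\gamma(x)=v_1m_\beta(v_1)/\bar F(x)$ is bounded and is Lipschitz in $\log x$.

Let $q=\ell/(x+\ell)$. By the definition of $\lambda$,
\begin{align}\label{mixing}
\lambda(x+\ell)=(1-q)\lambda(x)+q\lambda(\ell)+\rho,
\end{align}
where $\rho=\log_+(x+\ell)-(1-q)\log_+x-q\log_+\ell$. Note that
\[
0\le\rho\le-q\log q-(1-q)\log(1-q)\le C\sqrt q .
\]
Thus $|\lambda(x+\ell)|\le(1-q)|\lambda(x)|+C\sqrt q\,\omega$, and squaring gives
\begin{align}\label{energy}
\lambda(x+\ell)^2+\tfrac12q\lambda(x)^2\le\lambda(x)^2+C\omega^2 .
\end{align}
Also $|\gamma(x+\ell)-\gamma(x)|\le Cq$. By \eqref{derivatives} and \eqref{mixing}, the logarithmic derivative of $\bar F(x+\ell)/\bar F(x)$ is therefore $O(\omega+q|\lambda(x)|)$.

With $q_a=\ell/(x_a+\ell)$, the density of $(w,b)$ obtained from \eqref{stage1} is
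\[
\Bigl(\frac1\ell\frac{\partial\ell}{\partial w}\Bigr)\cdot q_b\cdot\frac{yf(y)}{\bar F(y)}\cdot\prod_{a\ne i}\frac{\bar F(x_a+\ell)}{\bar F(x_a)} .
\]
The first factor has logarithmic derivative $\partial_\ell\dot\ell-\dot\ell/\ell=O(1)$. That of the second is $\dot\ell/\ell-\dot y/y=O(\omega+|\lambda(y)|+|\log q_b|)$. So the squared score of the first stage is at most a constant times
\begin{align}\label{score1}
\omega^2+\log^2q_b+(1+\lambda(y)^2)(1+y^{-C})+\sum_{a\ne i}q_a\lambda(x_a)^2 .
\end{align}

For the second stage, use $|\lambda(s\ell)|\le\omega+|\log s|$ with $s=\theta$ and $s=1-\theta$. The score is $O(\omega)$ if $k=0$. Otherwise it is
\[
O\bigl((\omega+|\log\theta|+|\log(1-\theta)|)(1+v_k)^C\bigr),
\]
with $v_k$ evaluated at $\theta\ell$. By \eqref{bounds}, the sum over $k$ of $(1+v_k)^p$ times \eqref{stage2} is at most $C_p\theta^{\beta-1}(1-\theta)^{-\beta}$. Hence, given the first stage, both this score and $\lambda((1-\theta)\ell)$ have second moment at most $C\omega^2$.

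\textit{Step 3: summing over the runs.} We show that the expected sum of \eqref{score1} over $j\le J$ is $O(r_T^{-2})$. By \eqref{bounds}, the density \eqref{stage1} is at most $C/(x_b+\ell)$. So $\log^2q_b$ has conditional mean at most $C\int_0^1(1-q)^{-1}\log^2q\dd q<\infty$.

Call a maximal string of consecutive runs not owned by a given path a \textit{spell} of that path. Each run lies in $n-1$ spells. Let $\lambda_0$ be the value of $\lambda$ at the age with which a spell begins. It is $0$ for the initial spells. For the others it is $\lambda((1-\theta)\ell)$, taken from the preceding run. By Step 2, the expected sum of $\lambda_0^2$ over all spells is $O(r_T^{-2})$.

Telescoping \eqref{energy} along a spell bounds its terms $q_a\lambda(x_a)^2$ and its final term $\lambda(y)^2$, all together, by $C(\lambda_0^2+\sum\omega^2)$. The sum is over the runs of the spell, so \eqref{omega} applies.

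It remains to handle the factor $y^{-C}$, which matters only when $y<1$. In that case $\rho=0$ and $\omega\le C$ throughout the spell, so $|\lambda(y)|\le|\lambda_0|+C$ by \eqref{mixing}. Given the record at the start of the spell, $y$ is distributed as $X$ conditioned to exceed the current age. Hence $y^{-C}$ has conditional mean at most $\EE[X^{-C}]$. This proves the claim.

For a fixed past, the bounds above are locally uniform in $\beta$. By Fubini's theorem, the conditional scores thus have mean zero for almost every $\beta$. Their sum $\Sigma_\beta$, the score of the record, is then a stopped martingale, and $\EE_\beta[\Sigma_\beta^2]\le Cr_T^{-2}$. The density of the record is continuously differentiable in $\beta$. The total variation distance between its laws under $\beta$ and $\beta_0$ is therefore at most
\[
\frac12\Bigl|\int_{\beta_0}^\beta\EE_s|\Sigma_s|\dd s\Bigr|\le C\varepsilon .
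\]

\textit{Step 4: the last run.} Couple the two records so that they agree with probability $1-O(\varepsilon)$. Let $t_j$ and $t_j'$ be the starting times of the runs under $\beta_0$ and $\beta$. Under $\beta_0$ we have $w=\ell$, so $t_J\le T<t_{J+1}$. By \eqref{hitting}, except with probability $O(\varepsilon^{(1-\beta_0)/2})$,
\[
t_J\le(1-\sqrt\varepsilon)T\quad\textrm{and}\quad t_{J+1}\ge(1+\sqrt\varepsilon)T .
\]
Then \eqref{distortion} gives $t'_J\le T<t'_{J+1}$ and $(T-t'_J)^\beta/(T-t_J)^{\beta_0}=1+O(\sqrt\varepsilon)$.

The two words $\OO_T$ can now differ only in the number of further events that run $J$ produces by time $T$. Given the record, these numbers are distributed as $\lfloor(T-t'_J)^\beta E_1/\delta\rfloor$ under $\beta$ and $\lfloor(T-t_J)^{\beta_0}E_1/\delta\rfloor$ under $\beta_0$. By Scheff\'e's lemma, the law of $sE_1$ is continuous in $(s,\beta)$ for the total variation distance. This proves \eqref{tv}.

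Finally, choose $\varepsilon$ so that the distance in \eqref{tv} is eventually at most $1/4$. The test that selects the parameter closer to $\beta^*$ has error probabilities summing to at least $3/4$. This implies \eqref{minimax}.
\end{proof}

\begin{remark}\label{remark_comparison}
(a) \textbf{(Counting)} A path has $\lfloor E_T/\delta\rfloor$ events by time $T$. The estimator $\hat\beta$ of \cite{KK} equates the average count $\bar K$ with $T^{\hat\beta}/(\delta\Gamma(\hat\beta+1))$. Since $\log\bar K-\beta\log T$ is tight, its error is $O(1/\log T)$ in probability, locally uniformly in $\beta$. By the continuity used in Step 4, no function of the counts has a better rate. Thus \textit{counting is a rate optimal use of the order if and only if $\beta\le1/2$.}

(b) \textbf{(Adaptation)} Use $\tilde\beta$ when $\hat\beta>1/2+(\log T)^{-1/2}$, and $\hat\beta$ otherwise. This single estimator attains the rate $r_T(\beta_0)$ at every $\beta_0$, uniformly over $|\beta-\beta_0|\le r_T(\beta_0)$.
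\end{remark}

One might hope to gain something by keeping the distorted times. The next result rules this out. The use of Ramsey's theorem to reduce a procedure to comparisons goes back at least to \cite{MSM}.

\begin{proposition}\label{proposition_clock}
Suppose that each event $t\le T$ is observed, with its label, at time $\chi(t)$, where $\chi$ is an unknown increasing homeomorphism of $[0,T]$. Then \eqref{minimax} holds for every estimator based on these data, provided the supremum is also taken over $\chi$.
\end{proposition}

\begin{proof}
Fix $T$ and a test between the two values of $\beta$. It suffices to find $\chi$ for which the test agrees with a function of $\OO_T$, with probability arbitrarily close to $1$ under both values. Choose $M$ disjoint closed intervals in $(0,T)$ such that, with high probability, all events fall in them and no two fall in the same one.

Call $u_1<\cdots<u_M$ \textit{good} if, on labeled subsets of $\{u_1,\ldots,u_M\}$, the test depends only on the word. By Ramsey's theorem, there is $M'$ such that any $M'$ points contain a good tuple. Taking the points independent and uniform shows that the good tuples have positive Lebesgue measure. So does the set $A$ of those that yield one particular function of the word. Let $u$ be a density point of $A$ with $0<u_1<\cdots<u_M<T$.

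For small $s>0$ and $z$ uniform on $[0,s]^M$, let $\chi$ map the $i$th interval affinely onto $[u_i+z_i,u_i+z_i+s]$. For a fixed configuration as above, the observed times are among the coordinates of a point that is uniform on a cube of side $s$ inside $u+[0,2s]^M$. This point lies in $A$ with probability tending to $1$ as $s\downarrow0$. By Fubini's theorem, some deterministic $z$ gives the required $\chi$.
\end{proof}

\section{Beyond the Stable Model: Recovery of the Distribution}\label{section_5}

Now let the lengths of the constant periods have any law $F\in\mathcal F$, where $\mathcal F$ is the class of laws on $(0,\infty)$ with a density and a finite moment of some positive order. Let $\varphi$ be the characteristic function of $F$, and let $Q_F$ be the law of the infinite order $\OO$. Rescaling $F$ does not change $Q_F$. The decisive condition is
\begin{align}\label{test}
\int_0^1\frac{\mathrm d\xi}{|1-\varphi(\xi)|^2}=\infty .
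\end{align}

Let $(S_k)$ and $(S'_m)$ be independent walks started at $0$ with step law $F$. Delete the points of $\{z+S_k\}_{k\ge0}$ and $\{S'_m\}_{m\ge0}$ in increasing order. After $j$ deletions, let $Z_j$ be the least remaining point of the first set minus that of the second. This is the oscillating random walk started at $z$: it moves by $+X$ when $Z_j\le0$ and by $-X$ otherwise. If $Z_0=X-X'$, its signs spell the order of two paths.

The measure $\nu(\mathrm dz)=\bar F(|z|)\dd z$ is invariant for $(Z_j)$; see \cite{Vysotsky}, or integrate the derivative of $y\mapsto\bar F(y)\bar F(y+|z|)$. Put $\UU=\sum_{k,m\ge0}\PP(S_k-S'_m\in\cdot\,)$. The following lemma is a version of the recurrence criterion of \cite{Kemperman,RF}, and we include a proof for completeness.

\begin{lemma}\label{lemma_recurrence}
A shift-invariant event for $(Z_j)$ has probability $0$ for all $z$ or $1$ for all $z$. If \eqref{test} holds, then a.s.\ $|Z_j|\le1$ infinitely often. Otherwise, $\sup_x\UU[x,x+1]<\infty$.
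\end{lemma}

\begin{proof}
An invariant event is unaffected by finite permutations of the steps. Its probability $p(z)$ is therefore $0$ or $1$, by the Hewitt--Savage law. It is also unaffected by removing the point $z$, so $p(z)=\EE[p(z+X)]$. As $F$ has a density, $p$ is continuous, hence constant.

Define $\UU_s$ like $\UU$, with weights $s^{k+m}$, $s<1$. Its Fourier transform is $|1-s\varphi|^{-2}\ge0$. Testing against a triangular function and against translates of the Fej\'er kernel shows that $y_s=\UU_s[-1,1]$ and $\sup_x\UU_s[x,x+1]$ are both comparable to $\int_0^1|1-s\varphi|^{-2}$. Since $|1-s\varphi|\ge s|1-\varphi|$, this tends to the integral in \eqref{test} as $s\uparrow1$. The last assertion follows.

Under \eqref{test}, $Y_s=\sum s^{k+m}\mathbf 1\{|S_k-S'_m|\le1\}$ has mean $y_s\to\infty$. In $\EE[Y_s^2]$, the pairs of indices that are ordered coordinatewise contribute at most $2y_s\UU_s[-2,2]\le Cy_s^2$. A pair $(k,m),(k',m')$ with $k<k'$ and $m>m'$ requires $|S_k-S'_{m'}|\le1$, $S_{k'}-S_k\le2$ and $S'_m-S'_{m'}\le2$. Such pairs contribute $O(y_s)$. By the Paley--Zygmund inequality, with positive probability $|S_k-S'_m|\le1$ for infinitely many $(k,m)$. In that case $|Z_j|\le1$ infinitely often, and the zero--one law applies.
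\end{proof}

To encode patterns in the order, define operators on functions on $\mathbb R$ by
\[
\sM u(x)=\EE[u(x+X)],\qquad \sM^*u(x)=\EE[u(x-X)],\qquad \Pi u=\mathbf 1_{(0,\infty)}u .
\]
Let $\sG=(1-\Pi)\sM\Pi$ and $h=(\sG\sG^*)^N1$. Then $h(x)$ is the probability of the alternating pattern
\begin{align}\label{alternation}
x\le0<x+S_1\le S'_1<x+S_2\le\cdots<x+S_N\le S'_N .
\end{align}
For given steps, the $x$ satisfying \eqref{alternation} form an interval no longer than the shortest of the first $N$ steps of $(S_k)$. So $\int h\le\int_0^\infty\bar F^N$, and we take $N$ large enough for this to be finite. Taking all steps near one positive point of the support shows that $\int h>0$. A tilde marks the objects belonging to a second law $\tilde F\in\mathcal F$, with the same $N$.

\begin{proposition}\label{proposition_rigidity}
Suppose there is $c>0$ such that $\langle h,\sW h\rangle=c\langle\tilde h,\tilde\sW\tilde h\rangle$ in $L^2(\mathbb R)$ for every finite product $\sW$ of $\sM,\sM^*,\Pi$, including the empty one. Then $\tilde F$ is a rescaling of $F$.
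\end{proposition}

\begin{proof}
Let $\mathcal G\subset L^2\oplus L^2$ be the closed span of the Fourier transforms of the pairs $(\sW h,\sqrt c\,\tilde\sW\tilde h)$. The set of products is closed under adjoints, so
\begin{align}\label{isometry}
\langle u,v\rangle=\langle\tilde u,\tilde v\rangle\qquad\textrm{for }(u,\tilde u),(v,\tilde v)\in\mathcal G .
\end{align}
On the Fourier side, $\sM$ and $\sM^*$ multiply by $\varphi$ and $\bar\varphi$. The operator $\Pi-\frac12$ becomes a multiple of $Hu(\xi)=\mathrm{p.v.}\int u(\zeta)(\xi-\zeta)^{-1}\dd\zeta$. So $\mathcal G$ is invariant under $H\oplus H$. By the Stone--Weierstrass and monotone class theorems, it is also invariant under $g(\varphi)\oplus g(\tilde\varphi)$ for every bounded Borel $g$ on the closed unit disc.

From now on, $g$ ranges over those functions that vanish near the unit circle. Then $g(\varphi)$ vanishes near $\xi=0$. We show that, after rescaling $\tilde F$,
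\begin{align}\label{induction}
\bigl(g(\varphi)\xi^{-j},\,g(\tilde\varphi)\xi^{-j}\bigr)\in\mathcal G\qquad\textrm{for all such $g$ and all } j\ge1 .
\end{align}

Let $I_k=\{\xi:1-\frac1k<|\varphi(\xi)|\le1-\frac1{k+1}\}$ for $k\ge2$. These sets are symmetric and have positive measure. They shrink to $0$ because $F$ has a density. Passing to a subsequence and exchanging $F$ and $\tilde F$ if necessary, assume $|\tilde I_k|/|I_k|\to a<\infty$. In $L^2$,
\[
|I_k|^{-1}g(\varphi)H(\mathbf 1_{I_k}\hat h)\to\hat h(0)g(\varphi)\xi^{-1},
\]
and likewise for $\tilde F$. So $(g(\varphi)\xi^{-1},bg(\tilde\varphi)\xi^{-1})\in\mathcal G$, where $b$ is a positive multiple of $a$ that does not depend on $g$. By \eqref{isometry}, $a$ and $b$ are positive.

Now replace $\tilde\varphi(\xi)$ by $\tilde\varphi(s\xi)$ and each second coordinate $\tilde u(\xi)$ by $\sqrt s\,\tilde u(s\xi)$. This preserves \eqref{isometry} and the invariance of $\mathcal G$, and it turns $(a,b)$ into $(a/s,b/\sqrt s)$. We may thus assume $b=1$, which is \eqref{induction} for $j=1$.

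Suppose \eqref{induction} holds up to $j$. Expanding $\zeta^{-j}(\xi-\zeta)^{-1}$ in partial fractions gives
\[
g(\varphi)H(\mathbf 1_{I_k}\xi^{-j})=\sum_{p=1}^j\Bigl(\int_{I_k}\zeta^{-p}\dd\zeta\Bigr)g(\varphi)\xi^{p-j-1}+g(\varphi)\xi^{-j}H\mathbf 1_{I_k}.
\]
The coefficients in parentheses are the same for $F$ and $\tilde F$. Indeed, they vanish for $p=1$, and for $p\ge2$ they are the inner products of $\mathbf 1_{I_k}\xi^{-1}$ with $\mathbf 1_{I_k}\xi^{1-p}$. So the last terms for $F$ and $\tilde F$ form a pair in $\mathcal G$. Dividing by $|I_k|$ and passing to the limit,
\[
\bigl(g(\varphi)\xi^{-j-1},\,a\,g(\tilde\varphi)\xi^{-j-1}\bigr)\in\mathcal G .
\]
To identify $a$, use this with $j=1$ and take $I=I_2$. Symmetrizing the double integral gives
\[
\langle\mathbf 1_I\xi^{-1},H(\mathbf 1_I\xi^{-2})\rangle=\frac12\Bigl(\int_I\xi^{-2}\dd\xi\Bigr)^2 ,
\]
and the same holds for $\tilde I$. By \eqref{isometry}, the right sides agree and the left sides have ratio $a$. Hence $a=1$, and \eqref{induction} follows by induction.

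Finally, take $g(z)=z\mathbf 1\{|z|\le r\}$ with $r<1$, and pair \eqref{induction} with the element given by $\mathbf 1\{|\varphi|\le r\}\xi^{-1}$. After the substitution $y=1/\xi$, the function $g(\varphi(1/y))-g(\tilde\varphi(1/y))$ has all moments equal to zero. It is bounded and compactly supported, so it vanishes a.e. Letting $r\uparrow1$ gives $\varphi=\tilde\varphi$.
\end{proof}

\begin{theorem}\label{theorem_general}
Let $n\ge2$ and $F\in\mathcal F$.
\begin{enumerate}
\item[\emph{(a)}] If $\tilde F\in\mathcal F$ is not a rescaling of $F$, then $Q_{\tilde F}\ne Q_F$.
\item[\emph{(b)}] If \eqref{test} holds, then $Q_{\tilde F}$ and $Q_F$ are mutually singular for every such $\tilde F$.
\item[\emph{(c)}] If \eqref{test} fails, then there are such $\tilde F$, equal to $F$ outside a bounded interval, with $\TV(Q_{\tilde F},Q_F)$ arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
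In (a) and (b) we use only two paths. Let $g_\sW=(\sG\sG^*)^N\sW h$. Then $0\le g_\sW\le h$ and $\int g_\sW=\langle h,\sW h\rangle$. Moreover, $g_\sW(x)$ is the probability that finitely many of the variables $x+S_k-S'_m$ have prescribed signs. The prescription depends on $\sW$ and $N$ but not on $F$.

(a) The law $Q_F$ determines $\EE[g_\sW(S_k-S'_k)]$ for every $k$. Split the law of $X-X'$ into measures $\varsigma_1+\varsigma_2$, where $\varsigma_1\ne0$ has a bounded density. In the $k$th convolution power, the terms with at most one factor $\varsigma_1$ have exponentially small mass. The Fourier transform of the rest is at most $k^2|\hat\varsigma_1|^2(|\hat\varsigma_1|+\varsigma_2(\mathbb R))^{k-2}$ in modulus, and the integral of this bound over $|\xi|\ge1$ is exponentially small.

On the other hand, $c_k=\frac1{2\pi}\int_{-1}^1|\varphi|^{2k}$ decays subexponentially, and the mass of this integral concentrates at $0$. By Fourier inversion,
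\[
\EE[g_\sW(S_k-S'_k)]=c_k\bigl(\langle h,\sW h\rangle+o(1)\bigr).
\]
If $Q_F=Q_{\tilde F}$, the empty product shows that $\tilde c_k/c_k$ has a limit in $(0,\infty)$. Proposition \ref{proposition_rigidity} then applies.

(b) Since $\sG^*1=\bar F\mathbf 1_{(0,\infty)}$,
\[
\langle h,\sW h\rangle=\int\sG^*(\sG\sG^*)^{N-1}\sW h\dd\nu=\PP_\nu(A_\sW),
\]
where $A_\sW$ is an event determined by the signs of $(Z_j)$ in a way that does not depend on $F$. By Lemma \ref{lemma_recurrence}, the shift is ergodic for the $\sigma$-finite measure $\PP_\nu$. It is conservative, because almost every orbit visits the set $\{|Z_0|\le1\}$, of finite measure, infinitely often.

For such a shift, Hopf's ratio ergodic theorem \cite{Aaronson} states that the ratio of the numbers of visits to two sets of finite measure converges a.e.\ to the ratio of their measures. The law of $X-X'$ is absolutely continuous with respect to $\nu$. Hence, $Q_F$-a.s., the pattern $A_{\mathrm{id}}$ occurs infinitely often, and the frequency of $A_\sW$ relative to $A_{\mathrm{id}}$ is $\langle h,\sW h\rangle/\langle h,h\rangle$.

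If $\tilde F$ satisfies \eqref{test}, then one of these frequencies is different for $\tilde F$, by Proposition \ref{proposition_rigidity}. If it does not, then the expected number of occurrences of $A_{\mathrm{id}}$ under $\tilde F$ is at most $\int\tilde h\dd\tilde\UU$. This is finite by Lemma \ref{lemma_recurrence}, since \eqref{alternation} confines $x$ to an interval of finite expected length. In both cases the laws are singular.

(c) We perturb $F$ so that the old and new walks can be made to coincide again after short cycles. Constants may depend on $F$ and $n$, but not on the size $\varepsilon\in(0,1/2]$ of the perturbation.

\textit{Step 1: cycles on the integers.} Identify finitely supported measures on $\{0,1,\ldots\}$ with their generating polynomials, and let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. With $q=36$, consider the probability laws
\[
b=\Bigl(\frac{1+z}2\Bigr)^q,\qquad \tilde b=b+\varepsilon\Bigl(\frac{1-z}2\Bigr)^q .
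\]
Unimodality of the binomial law gives $\|(1-z)(\frac{1+z}2)^l\|_1\le2l^{-1/2}$, and hence $\|(1-z)^qb^l\|_1\le Cl^{-q/2}$. Since $\tilde b\ge b/2$ coefficientwise, each $b^i\tilde b^{\,l-1-i}$ is a mixture of laws having $b^Y$ as a convolution factor, where $Y$ is binomial with parameters $(l-1,1/2)$. Telescoping therefore gives $\|b^l-\tilde b^l\|_1\le Cl^{1-q/2}$.

We use a filling scheme, as in \cite{Rost}. Let $k_0=0$, $k_1=1$, $k_2=2$, and $k_{i+1}=k_i^4$ for $i\ge2$. Put $l_i=k_i-k_{i-1}$. Starting from $\alpha_0=\tilde\alpha_0=1$, let $\alpha_i$ and $\tilde\alpha_i$ be the positive and negative parts of
\[
\alpha_{i-1}b^{l_i}-\tilde\alpha_{i-1}\tilde b^{l_i}=(\alpha_{i-1}-\tilde\alpha_{i-1})b^{l_i}+\tilde\alpha_{i-1}(b^{l_i}-\tilde b^{l_i}).
\]
By induction, $\alpha_i-\tilde\alpha_i$ is divisible by $(1-z)^q$, so $\|\alpha_i\|_1=\|\tilde\alpha_i\|_1$. Its degree is at most $qk_i$, so each division by $1-z$ increases the norm by a factor of at most $qk_i$. For $i\ge2$ it follows that
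\[
\|\alpha_i\|_1\le C\bigl(k_{i-1}^ql_i^{-q/2}+l_i^{1-q/2}\bigr)\|\alpha_{i-1}\|_1\le Ck_i^{-9}\|\alpha_{i-1}\|_1 .
\]
Since $\|\alpha_1\|_1=\varepsilon/2$, we obtain $\|\alpha_i\|_1\le C\varepsilon k_i^{-9}$.

Run a walk with step law $b$. At time $k_i$, stop the mass common to $\alpha_{i-1}b^{l_i}$ and $\tilde\alpha_{i-1}\tilde b^{l_i}$, so that the mass $\alpha_i$ continues. This defines a randomized stopping time $\tau$ with
\begin{align}\label{tau}
\EE[\tau^2;\tau>1]\le\sum_{i\ge1}k_{i+1}^2\|\alpha_i\|_1\le C\varepsilon .
\end{align}
The same rule for $\tilde b$ gives the same joint law of stopping time and final position. Couple the two stopped walks so that both of these agree, and call the result a \textit{cycle}. Because each time is a stopping time for its own walk, concatenating independent cycles produces an i.i.d.\ sequence with law $b$ and one with law $\tilde b$.

\textit{Step 2: perturbing $F$.} Let $f$ be the density of $F$. By continuity of translation in $L^1$, the function $\min_{0\le i\le q}f(x+id)$ has positive integral for some $d>0$. So a variable with law $F$ can be generated as follows. With some probability $p>0$ it is \textit{marked} and equals $\Theta+dB$, where $\Theta>0$ is bounded and has a density, and $B$ is independent with law $b$. Otherwise it is drawn from a residual law.

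Define $\tilde F\in\mathcal F$ by replacing $b$ with $\tilde b$. Then $\tilde F\ne F$, the two laws agree outside a bounded interval, and $\tilde\varphi(\xi)-\varphi(\xi)=O(|\xi|^q)$. If $\tilde\varphi(\xi)=\varphi(s\xi)$ with $s\ne1$, then telescoping would give $1-\varphi(\xi)=O(|\xi|^q)$, which forces $X=0$. So $\tilde F$ is not a rescaling of $F$.

\textit{Step 3: comparing the orders.} Couple each $F$-path with an $\tilde F$-path, independently for different paths. Use the same marks, the same $\Theta$ and the same unmarked lengths, and take the values of $B$ from the cycles. Including the unmarked steps that precede its marked steps, a cycle contains $\sigma$ events, where $\EE[\sigma\,|\,\tau]=\tau/p$. The cycles are i.i.d., and the two paths coincide at the end of each one. Within a cycle, corresponding events are at most $\Delta=qd\,\tau\mathbf 1\{\tau>1\}$ apart.

Two events on different paths can change their relative order only if $\Delta+\Delta'>0$ and they lie within $\Delta+\Delta'$ of each other. Here the prime refers to the cycle of the second event. A cycle is independent of its starting time, and the starting times are among the $S_k$. By the last assertion of Lemma \ref{lemma_recurrence} and by \eqref{tau}, the expected number of such pairs of events is at most
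\[
C\,\EE[\sigma\sigma'(\Delta+\Delta')]\le C\,\EE[\tau]\,\EE[\tau^2;\tau>1]\le C\varepsilon .
\]
Thus $\TV(Q_{\tilde F},Q_F)\le C\varepsilon$.
\end{proof}

\begin{remark}
(a) \textbf{(Reconstruction)} Under \eqref{test}, the proof gives one rule that recovers $F$ from almost every order. Up to scale, $F$ is the only law in $\mathcal F$ for which the ratios $\langle h,\sW h\rangle/\langle h,h\rangle$ equal the observed frequencies for all $\sW$ and all large $N$.

(b) \textbf{(Power law tails)} Condition \eqref{test} holds whenever $F$ has a mean, and so for tempered stable laws. If $\bar F(x)\sim cx^{-\beta}$ with $0<\beta<1$, as in the robust setting of \cite{KK}, then $|1-\varphi(\xi)|$ is of order $|\xi|^\beta$ near $0$. In that case \eqref{test} holds exactly when $\beta\ge1/2$. The stable law with $\beta=1/2$ is thus a borderline case: one infinite order determines the whole distribution up to scale, yet the index cannot be estimated at a faster rate than by counting.

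(c) \textbf{(Scope)} All the results are for a fixed number of paths. We have not determined the optimal constants, or the rates when $n$ grows with $T$.
\end{remark}

\end{document}
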